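# Sample-Efficient Reinforcement Learning Between Deterministic and Undercomplete POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Kakade, Krishnamurthy and Liu (2020) identified two learnable classes of Partially Observable Markov Decision Processes (POMDPs). In one, the dynamics are arbitrary and all columns of the emission matrix are linearly independent. In the other, the dynamics are deterministic and the columns are only pairwise distinct. We show that these are the two ends of a single theorem. Say that a POMDP has *width* $k$ if, given the past actions and all past observations but the latest, at most $k$ next states are possible. If every $2k$ columns of the emission matrix are independent with margin $\alpha$, then an $\varepsilon$-optimal policy can be learned from $\tilde{\mathcal O}(\mathrm{poly}(H,S,A,O)/(\alpha^4\varepsilon^2))$ episodes. The degree of the polynomial does not depend on $k$, and there may be exponentially fewer observations than states. With $2k-1$ in place of $2k$, learning is exponentially hard. The exponents of $\alpha$ and $\varepsilon$ are optimal, so the intermediate regime is harder than either end. If one assumes only that beliefs are $k$-sparse, then independence of every $2k^2$ columns suffices, but independence of every $k^{1+o(1)}$ columns does not.

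## 1 Introduction

An agent with noisy sensors has two sources of information about its state: what it sees, and what it can deduce from its past actions. When neither source is reliable, the environment can hide a combination lock, and learning takes exponentially many episodes [12].

Jin et al. [11] proved one positive result for each source. Their first allows any dynamics, but asks the emission matrix to have full column rank, which forces at least as many observations as states. Their second allows any sensor under which distinct states look different, but asks the initial state and the transitions to be deterministic. The two results have unrelated proofs.

Many systems lie in between. A robot may move predictably through a huge space while being unsure which of ten places it started from, or which of ten randomly changing modes its hardware is in. Its sensor need not tell apart arbitrary mixtures of all the states. This suggests a question:

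> *If only $k$ latent states are possible at a time, how many columns of the emission matrix must be jointly independent for sample-efficient learning?*

**Our contributions.** We formalize the premise through the *width* of a POMDP and show that the answer is exactly $2k$. Robust independence of every $2k$ columns gives polynomial sample complexity, uniformly in $k$ (Theorem 2). Independence of every $2k-1$ columns does not (Proposition 1). Taking $k=1$ and $k=S$ recovers the learnability of both classes in [11].

We also determine the optimal exponents (Theorem 3). The sample complexity scales as $\alpha^{-4}\varepsilon^{-2}$, whereas at both ends the dependence on $1/\alpha$ is quadratic. The best regret with polynomial constants over $N$ episodes scales as $N^{2/3}$, against $\sqrt N$ for undercomplete POMDPs.

The number $2k$ is familiar from compressed sensing, where it makes a $k$-sparse vector recoverable. That analogy does not account for the theorem. We construct POMDPs in which every belief is $k$-sparse and stably recoverable from the law of the next observation, yet no polynomial number of episodes suffices (Theorem 5). Our upper bound rests on a further property of width. If two models of width $k$ make similar short-range predictions, then their beliefs are related by a linear map that does not depend on the history. This holds even though neither emission matrix need have a left inverse.

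All results are statistical. The algorithm is not computationally efficient.

### 1.1 Related work

The first theorem of [11] has been extended widely. Liu et al. [13] introduced optimistic maximum likelihood estimation (OMLE) and treated *$m$-step revealing* POMDPs, in which the next $m$ observations linearly determine the state distribution. The sample complexity is exponential in $m$. These models and $m$-step decodable ones [7] are covered by conditions on predictive state representations [3, 14, 17]. For revealing POMDPs, Chen, Bai and Mei [3] obtained the rate $\alpha^{-2}\varepsilon^{-2}$. Chen et al. [5] proved this rate optimal, and showed that regret scales as $\sqrt N$ for $m=1$ and as $N^{2/3}$ for $m\ge2$.

These conditions require linear prediction from a known set of tests, and short tests can fail already at width one. Let the first action select one of $S$ coins with distinct biases, which is then tossed for the rest of the episode. The laws of $m$ tosses span only $m+1$ dimensions, so this model is not $m$-step revealing for any $m<S-1$.

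The second theorem of [11] has been developed less. Uehara et al. [16] add function approximation and keep the dynamics deterministic. Guo et al. [9] allow stochastic dynamics with pairwise distinct emissions, but give the learner extra observations of each visited state. Chen et al. [4] study separated mixtures of fully observed MDPs.

Independence of small sets of columns is known as spark or Kruskal rank. It underlies sparse recovery [6] and the identifiability of latent variable models [2]. Sharan et al. [15] proposed it as a direction for overcomplete hidden Markov models. These works do not involve exploration. To our knowledge, no earlier result gives polynomial sample complexity for the class studied here.

We borrow several tools. The algorithm is OMLE [13, 14]. The passage from Lemma 7 to a sample bound follows the SAIL framework of [14] and the Hellinger analysis of [3]. The use of one observation to isolate the transition out of a latent state comes from spectral methods [10, 11]. Our hard instances build on the lock of [12], and the idea of forcing $N^{2/3}$ regret through costly information appears in [5]. The new ingredients are Lemmas 6 and 7 and the use of error-correcting codes to conceal a lock.

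## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. An unmarked norm $\|\cdot\|$ is the $\ell_1$-norm, and $e_s$ is a standard basis vector. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### 2.1 Partially observable Markov decision processes

A POMDP has horizon $H\ge2$, $S$ states, $A$ actions, $O$ observations, and parameters $\theta=(\mu_1,\mathbb T,\mathbb O)$. Here $\mu_1$ is the initial distribution, and $\mathbb T_h(a)\in\mathbb R^{S\times S}$ and $\mathbb O_h\in\mathbb R^{O\times S}$ are column-stochastic matrices. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$. If $h<H$, it then picks $a_h$, and the state moves to $s_{h+1}\sim\mathbb T_h(a_h)e_{s_h}$.

The rewards $r_h(o_h,a_h)$ for $h<H$ and $r_H(o_H)$ are known and lie in $[0,1]$. Their dependence on actions, which is allowed in [3, 5], is used only in Theorem 3(b).

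A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. Policies may be randomized and history-dependent, and $\pi(\tau_h)$ is the product of the action probabilities along $\tau_h$. We write $\mathbb P^\pi_\theta$ for the law of an episode and $V^\pi(\theta)$ for its expected total reward. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the optimum $V^\star$. The *regret* is the sum of $V^\star-V^\pi$ over the policies played.

### 2.2 Beliefs and restricted observability

Define
$$D_h(o)=\operatorname{diag}(\mathbb O_h(o\mid\cdot)),\qquad M_h(o,a)=\mathbb T_h(a)D_h(o),$$
$$b(\tau_0)=\mu_1,\qquad b(\tau_h)=M_h(o_h,a_h)\,b(\tau_{h-1}).$$
Then $\mathbb P_\theta^\pi(\tau_h)=\pi(\tau_h)\|b(\tau_h)\|$. When $b(\tau_h)\neq0$, the *belief* $\bar b(\tau_h)=b(\tau_h)/\|b(\tau_h)\|$ is the law of $s_{h+1}$ given $\tau_h$. We repeatedly use that stochastic matrices do not increase $\|\cdot\|$, and that $\sum_o\|D_h(o)v\|=\|v\|$ for every $v$.

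A POMDP is **$(d,\alpha)$-observable** if
$$\|\mathbb O_hv\|\ge\alpha\|v\|\qquad\text{for all } h\in[H] \text{ and all $d$-sparse } v\in\mathbb R^S.$$
Necessarily $\alpha\le1$. For $d\ge S$ this is, up to constants, the observability condition of [8].

## 3 Main Results

We state the assumptions and show that they are matched to each other. We then give the algorithm and its guarantees.

### 3.1 Assumptions

**Assumption 1 (width $k$).** The vector $\mu_1$ and all the vectors $\mathbb T_h(a)\,b(\tau_{h-1})$ are $k$-sparse, where $k\le S$.

The vector $\mathbb T_h(a)b(\tau_{h-1})$ describes $s_{h+1}$ given the whole past except $o_h$. The assumption holds in particular if, under each fixed action sequence, at most $k$ states have positive probability at each step. This sufficient condition involves only the dynamics. It covers deterministic transitions with $k$ possible initial states. It also covers states $(x,z)$ in which $x$ is determined by the actions and $z\in[k]$ evolves by any kernel depending on $(x,z,a)$.

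**Assumption 2.** The POMDP is $(2k,\alpha)$-observable.

Normalized adjacency matrices of expanders satisfy this with $\alpha=1/2$ and $O=\mathcal O(k\log S)$ [1]. The two classes of [11] are the extreme cases.

- An undercomplete POMDP with $\sigma_{\min}(\mathbb O_h)\ge\alpha_0$ satisfies both assumptions with $k=S$ and $\alpha=\alpha_0/\sqrt S$.
- A deterministic POMDP whose emission columns are $\xi$-separated satisfies both with $k=1$ and $\alpha=\xi/4$. Indeed, for two columns $p,q$ and $x,y\ge0$,
$$\|xp-yq\|\ge\max\{|x-y|,\ (x+y)\xi/2-|x-y|\}\ge(x+y)\xi/4.$$

The order $2k$ cannot be lowered for any $k$.

**Proposition 1.** *For all $k\ge1$ and $A,H\ge2$, there is a family of $(2k-1,\frac1{2k+1})$-observable POMDPs of width $k$, with $S=2k$ and $O=\max\{k^2,2k\}$, on which finding a $\frac18$-optimal policy with probability $\frac23$ requires at least $\frac23A^{H-1}-8$ episodes.*

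### 3.2 Algorithm

We run OMLE over a finite net $\Theta$ of models that satisfy both assumptions. Let $\pi\circ_h\mathrm{unif}$ be the policy that takes its first $h-1$ actions according to $\pi$ and all later ones uniformly at random.

> **Algorithm 1 (OMLE).** Input: a finite class $\Theta$, a radius $\beta$, and a number of rounds $T$.
>
> For $t=1,\dots,T$:
> 1. Let $\mathcal L_t(\theta)$ be the log-likelihood of all episodes so far. Set $\Theta_t=\{\theta\in\Theta:\mathcal L_t(\theta)\ge\max_{\theta'\in\Theta}\mathcal L_t(\theta')-\beta\}$.
> 2. Choose $(\pi_t,\theta_t)$ to maximize $V^\pi(\theta)$ over policies $\pi$ and models $\theta\in\Theta_t$.
> 3. For each $h\in[H-1]$, collect one episode with $\pi_t\circ_h\mathrm{unif}$.
>
> Output the uniform mixture of $\pi_1,\dots,\pi_T$.

The algorithm needs $k$ and $\alpha$. It does not need to know which states are possible after which histories.

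### 3.3 Theoretical guarantees

**Theorem 2.** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. There are inputs $\Theta,\beta,T$ for which Algorithm 1 uses*
$$\tilde{\mathcal O}\!\left(\frac{H^5S^2A^4k^2\,(kA+O)}{\alpha^4\varepsilon^2}\right)$$
*episodes and, in every POMDP satisfying Assumptions 1 and 2, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

Take $\varepsilon=N^{-1/3}$ and $\delta=1/N$, and play the output in the remaining episodes. This gives expected regret $\tilde{\mathcal O}(\mathrm{poly}(H,S,A,O,1/\alpha)\,N^{2/3})$ over $N$ episodes. We have not optimized the powers of $H,S,A$ and $k$. The powers of $\alpha$, $\varepsilon$ and $N$ are optimal.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold. Both families satisfy Assumptions 1 and 2 and have $A=3$.*

*(a) For all $\alpha,\varepsilon\in(0,c]$, there is a family with $H,S,O=\mathcal O(\log^2(1/\alpha))$ on which finding an $\varepsilon$-optimal policy with probability $\frac23$ requires at least $c\,\alpha^{-4}\varepsilon^{-2}/\log^{12}(1/\alpha)$ episodes.*

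*(b) For all $N\ge1/c$, there is a family with $H,S,O,1/\alpha=\mathcal O(\log^4N)$ on which every algorithm has worst-case expected regret at least $cN^{2/3}$ over $N$ episodes.*

In these families, a single observation before the last step says nothing about the optimal policy. The learner must detect a correlation between two observations. Each carries a signal of size about $\alpha$, so the correlation has size about $\alpha^2$.

## 4 Results for POMDPs with Sparse Beliefs

Assumption 1 withholds the latest observation. It is tempting to assume only that the POMDP has *$k$-sparse beliefs*, meaning that every $b(\tau_h)$ is $k$-sparse. The two conditions coincide when all emission probabilities are positive. In general they differ, and so do the answers to our question.

**Corollary 4.** *POMDPs that have $k$-sparse beliefs and are $(2k^2,\alpha)$-observable can be learned from $\tilde{\mathcal O}(\mathrm{poly}(H,S,A,O)/(\alpha^4\varepsilon^2))$ episodes.*

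**Theorem 5.** *Let $H\ge2$, let $m\ge2$ be even, and put $k=(H^2+1)m^H$ and $d=m^{H+1}/2$. For some $A\ge m^{H^2}$, there is a family of $(d,\frac1{11H})$-observable POMDPs with $k$-sparse beliefs and $S,O\le A^2$ on which finding a $\frac18$-optimal policy with probability $\frac23$ requires at least $\frac23A^{H-1}-8$ episodes.*

For fixed $H$ and large $m$, we have $d\ge k^{1+1/(2H)}$, and all of $H,S,O,1/\alpha$ are at most $A^2$. Since $H$ is arbitrary, no order $d(k)=k^{1+o(1)}$ gives polynomial sample complexity for $k$-sparse beliefs. Taking $m=4(H^2+1)$ gives $d=2k$ and a lower bound of $A^{\Omega(\log k/\log\log k)}$.

## 5 Analysis Overview

We outline the proof of Theorem 2 here and give the details in Appendix B. Let $\theta$ be the true model and $\hat\theta$ a candidate, both satisfying the assumptions. Hats mark quantities of $\hat\theta$.

### 5.1 Bounding error in beliefs by error in local predictions

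The analysis in [11] compares two models through their observable operators, which are built from left inverses of the emission matrices. In our setting a belief can be recovered from its observation law only by a nonlinear decoder. Applying that decoder step after step could multiply the error by $1/\alpha$ each time.

We instead decode only the columns of the true transition matrices, and extend linearly. Define $L_h(a)\in\mathbb R^{S\times S}$ by
$$L_h(a)e_s\in\operatorname*{argmin}_{v\ k\text{-sparse}}\ \big\|\hat{\mathbb O}_{h+1}v-\mathbb O_{h+1}\mathbb T_h(a)e_s\big\|.\tag{1}$$
For vectors $x$ and $y$, viewed as state distributions in $\theta$ and $\hat\theta$, the error in predicting two observations is
$$\mathrm{err}_h(x,y,a)=\sum_o\big\|\hat{\mathbb O}_{h+1}\hat M_h(o,a)y-\mathbb O_{h+1}M_h(o,a)x\big\|.$$

**Lemma 6.** *Let $x,y\ge0$ be such that $x$ and $\hat{\mathbb T}_h(a)y$ are $k$-sparse. Then*
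$$\sum_o\big\|\hat M_h(o,a)y-L_h(a)D_h(o)x\big\|\le\frac{4k}{\alpha^2}\,\mathrm{err}_h(x,y,a).$$

The vector $L_h(a)D_h(o)x$ can have $k^2$ nonzero entries, so Assumption 2 does not apply to the difference directly. The proof uses the width of $\hat\theta$. As $o$ varies, the vectors $\hat M_h(o,a)y$ are supported in one common set of size $k$, so all their linear combinations are $k$-sparse. For each $s$ in the support of $x$, one such combination isolates the transition out of $s$. That combination can be compared with a single column of $L_h(a)$.

### 5.2 Bounding error in density estimation by error in local predictions

For a history $\tau=\tau_{h-1}$, let $\nu(\tau)$ be the $\ell_1$-distance between the two models' conditional laws of the rest of the episode under uniform actions. If $\hat b(\tau)=0$, the conditional law under $\hat\theta$ is taken to be the zero measure. Put $\kappa=12kA^2/\alpha^2$.

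**Lemma 7.** *There are seminorms $F_1,\dots,F_{H-1}$ on $\mathbb R^S$, depending only on $\theta$ and $\hat\theta$, such that:*

1. *$F_h(x)\le\kappa\|x\|$ for all $x$;*
2. *$\|\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_\theta\|\le\sum_{h=1}^{H-1}\mathbb E^\pi_\theta\,F_h(\bar b(\tau_{h-1}))$ for every policy $\pi$;*
3. *$F_h(\bar b(\tau_{h-1}))\le\kappa\,\nu(\tau_{h-1})$ whenever $b(\tau_{h-1})\ne0$.*

The seminorms measure how far the maps $L_h$ are from commuting with belief updates. Part 2 propagates these errors through stochastic matrices, so they add up without being amplified. Lemma 6 enters only in part 3.

### 5.3 Bounding suboptimality by the confidence sets

**Lemma 8.** *Suppose $\theta\in\Theta$ and $\beta\ge\log(4|\Theta|/\delta)$. With probability at least $1-\delta/2$, for all $t$ we have $\theta\in\Theta_t$, and every $\hat\theta\in\Theta_t$ satisfies*
$$\sum_{u<t}\sum_{h=1}^{H-1}\mathbb E_\theta^{\pi_u}\big[\nu(\tau_{h-1})^2\big]\le48\beta.$$

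Thus the seminorms of the optimistic model are small on the beliefs visited earlier. If $\pi_t$ is poor, they are large on the beliefs that $\pi_t$ visits. All these beliefs lie in $\mathbb R^S$, so an elliptical potential argument limits how often this can happen. The number $\binom Sk$ of possible supports plays no role in that argument.

## 6 Conclusion

Deterministic and undercomplete POMDPs are the extreme cases of one tradeoff: dynamics of width $k$ can be learned with any sensor that is observable to order $2k$, and no smaller order suffices. Two questions remain. For $k$-sparse beliefs, we have not determined the required order between $k^{1+o(1)}$ and $2k^2$. We also do not know whether the polynomial running time obtained in [11] for $k=1$ extends to every constant $k$.

## A Proof of Hardness Results

Write $\mathbf a=(a_1,\dots,a_{H-1})$ for the actions of an episode, and $w_{<h}=(w_1,\dots,w_{h-1})$. In our constructions the state set may depend on $h$. To make the sizes equal, add unreachable states that each emit their own new observation. This preserves width, sparsity and observability.

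**Lemma 9.** *Let $\{\mathcal M_w\}$ be POMDPs indexed by all action sequences $w$. Suppose that each $\mathcal M_w$ has the following properties.*

- *Every observation has the same conditional law given the past as in one fixed reference process, except possibly $o_H$ when $\mathbf a=w$.*
- *The total reward is at most $\mathbf 1\{\mathbf a=w\}$, and $V^\star\ge\frac14$.*

*Then finding a $\frac18$-optimal policy with probability $\frac23$ in every $\mathcal M_w$ requires at least $\frac23A^{H-1}-8$ episodes.*

*Proof.* Run the learner for $n$ episodes on the reference process. This run can be coupled with the run on $\mathcal M_w$ so that they coincide unless $w$ is played. A $\frac18$-optimal policy for $\mathcal M_w$ plays $w$ with probability at least $\frac18$, and this probability is the same in the reference process. The reference run plays at most $n$ sequences, and its output gives probability at least $\frac18$ to at most $8$ sequences. So the success probability, averaged over $w$, is at most $(n+8)/A^{H-1}$. ∎

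### A.1 Proof of Proposition 1

There are $k$ good states and $k$ bad states, and the initial state is a uniform good one. From a good state, action $w_h$ leads to a uniform good state. Every other transition leads to a uniform bad state.

For $h<H$, the observation is a cell of a $k\times k$ grid. Good state $i$ emits a uniform cell of row $i$, and bad state $j$ emits a uniform cell of column $j$. At step $H$ the state is revealed, and the reward is $1$ if it is good. There are no other rewards.

The width is $k$. The first $H-1$ observations are independent and uniform, so Lemma 9 applies.

It remains to check observability for $h<H$. Write $v=(x,y)$ for the good and bad coordinates, so that $\|\mathbb O_hv\|=\frac1k\sum_{i,j}|x_i+y_j|$. If $v$ is $(2k-1)$-sparse, we may assume by symmetry that $x_1=0$. The first row gives $\|y\|\le k\|\mathbb O_hv\|$. The triangle inequality gives $\|x\|\le\|\mathbb O_hv\|+\|y\|$. Hence $\|v\|\le(2k+1)\|\mathbb O_hv\|$. ∎

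### A.2 Proof of Theorem 3

**Construction.** Fix a prime $q\in[8H,16H]$. The actions are $0$, $1$ and $\mathsf{stop}$. For a binary string $x$ of length at most $H-1$, let $f_x(p)=\sum_ix_ip^{i-1}$ on $\mathbb F_q$. Distinct strings of equal length give polynomials that agree at fewer than $H$ points.

Let $Z=(\mathbb F_q^2\times[8])\cup\{z_0\}$. The parameters are $\lambda\in(0,\frac14]$, $\phi\in(0,1]$, and $\gamma>0$ with $g:=H\gamma|Z|\le\frac14$. For $w\in\{0,1\}^{H-1}$, define $\mathcal M_w$ as follows.

1. **States.** At step $h$ there are an idle state and a lock state $\sigma$. Each pair $(p,j)\in\mathbb F_q^2$ with $j\ne f_{w_{<h}}(p)$ is one state. Each remaining pair is split into eight states $(p,j,i)$ with $i\in[8]$. Moving to a split pair means moving to a uniform copy of it.
2. **Transitions.** The initial state is $\sigma$ with probability $\lambda$ and idle otherwise. The idle state is absorbing, and $\mathsf{stop}$ sends every state to it. Under $a\in\{0,1\}$, the pair $(p,j)$ or any copy of it moves to $(p,j+ap^{h-1})$. The state $\sigma$ stays put if $a=w_h$. Otherwise it moves to $(p,f_{(w_{<h},a)}(p))$ for a uniform $p$.
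3. **Signals.** Each state $s$ has a distribution $\rho_s$ on $Z$. The idle state has the point mass at $z_0$, and a copy $(p,j,i)$ has the point mass at $(p,j,i)$. An unsplit pair $(p,j)$ is uniform on its eight symbols. The state $\sigma$ is uniform on the $8q$ symbols of the split pairs.
4. **Observations.** The observation is a triple $(u,z,y)$. The flag $u$ is Bernoulli$(\phi)$, independently of the state. The symbol $z$ is drawn from $(1-\gamma u)\mathrm{Unif}(Z)+\gamma u\rho_s$. The bit $y$ is an independent fair coin, except that $y=1$ when $h=H$ and $s=\sigma$.

The final reward is $y_H$. The earlier rewards are specified below. The reference model $\mathcal M_0$ has no lock state and no split pairs. With probability $\lambda$ it starts at $(p,0)$ for a uniform $p$, and it is otherwise defined in the same way.

**Assumptions.** Under a fixed action sequence, at most $1+q+7H\le2q$ states are possible at each step. So $\mathcal M_w$ has width $k=2q$.

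Let $v$ be $4q$-sparse and put $\rho v=\sum_sv_s\rho_s$. At least half of the $8q$ copies have coefficient zero, so $\|\rho v\|\ge|v_\sigma|/2$. The signals of the states other than $\sigma$ have disjoint supports, so $\sum_{s\ne\sigma}|v_s|\le\|\rho v\|+|v_\sigma|$. Hence $\|v\|\le5\|\rho v\|$.

Restricting to $u=1$ and summing over $y$ gives $\|\mathbb O_hv\|\ge\phi\gamma\|\rho v\|-|\mathbf 1^\top v|$. Also $|\mathbf 1^\top v|\le\|\mathbb O_hv\|$. Therefore $\mathcal M_w$ is $(2k,\phi\gamma/10)$-observable.

**Information in one episode.** Call an episode *costly* if $u_h=1$ and $a_h\ne\mathsf{stop}$ for some $h<H$. We claim that for every policy,
$$\mathrm{KL}(\mathbb P_0^\pi\,\|\,\mathbb P_w^\pi)\le22\lambda^2\big(g^4\,\mathbb P_0^\pi(\text{costly})+\mathbb P_0^\pi(\mathbf a=w)\big).\tag{2}$$

Let $\mathbb U^\pi$ be the law of an episode in which all symbols and bits are uniform, and put $\psi(s,z)=|Z|\rho_s(z)-1$. The density of $\mathbb P_w^\pi$ with respect to $\mathbb U^\pi$ is
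$$\Lambda_w=\mathbb E\Big[\big(1+\mathbf 1\{s_H=\sigma\}(2y_H-1)\big)\prod_{h=1}^H\big(1+\gamma u_h\psi(s_h,z_h)\big)\Big].$$
The expectation is over the latent path under the episode's action sequence, held fixed. The density $\Lambda_0$ has the same form. The product always lies in $[1-g,e^g]$. So $\Lambda_0\ge\frac34$, and the idle start alone gives $\Lambda_w\ge(1-\lambda)(1-g)\ge\frac12$.

The idle start contributes equally to both densities. Condition on the other start. For each $h$, the mean of $\rho_{s_h}$ is the same in both models. After a binary action string $x$ it is uniform on the symbols $(p,f_x(p),i)$, and after $\mathsf{stop}$ it is the point mass at $z_0$.

Consequently, when the product is expanded, the terms of degree zero and one in $\gamma$ have equal expectations in the two models. The remaining terms total at most $e^g-1-g\le g^2$ in absolute value. If the episode is not costly, every state after the first flag is idle. Then at most one factor of the product is random, and its two expectations agree exactly. Finally, $s_H=\sigma$ requires $\mathbf a=w$. Thus
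$$|\Lambda_w-\Lambda_0|\le\lambda\big(2g^2\,\mathbf 1\{\text{costly}\}+e^g\,\mathbf 1\{\mathbf a=w\}\big).$$
Now (2) follows from $\mathrm{KL}\le\chi^2=\mathbb E_0^\pi[(\Lambda_w-\Lambda_0)^2/(\Lambda_0\Lambda_w)]$.

**Part (a).** Set the earlier rewards to zero. Take $\phi=1$, $\gamma=10\alpha$, $\lambda=8\varepsilon$ and $H=1+\lceil4\log_2(1/\alpha)\rceil$. Then $g=\mathcal O(\alpha H^3)$, so the constraints on $g$ and $\lambda$ hold when $c$ is small.

The value of $\pi$ in $\mathcal M_w$ is $\frac12+\frac12\mathbb P_w^\pi(s_H=\sigma)$, and the optimum is $\frac12+\frac\lambda2$. Moreover, $\mathbb P_w^\pi(s_H=\sigma)\le\lambda e^g\,\mathbb U^\pi(\mathbf a=w)$. An $\varepsilon$-optimal policy therefore has $\mathbb U^\pi(\mathbf a=w)\ge\frac34e^{-1/4}>\frac12$. So no policy is $\varepsilon$-optimal for two values of $w$.

Consider a learner that uses $n$ episodes. By (2), the chain rule, and the inequalities of Pinsker and Jensen, its success probability averaged over $w$ is at most
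$$2^{1-H}+\sqrt{11\lambda^2n\,(g^4+2^{1-H})}.$$
Since $2^{1-H}\le\alpha^4$, this can reach $\frac23$ only if $n=\Omega(\alpha^{-4}\varepsilon^{-2}H^{-12})$.

**Part (b).** For $h<H$, set $r_h=1-\mathbf 1\{u_h=1,\ a_h\ne\mathsf{stop}\}$. Take $H=1+\lceil\log_2N\rceil$, $\phi=1/H$, $g=\frac14$ and $\lambda=N^{-1/3}/25$. Then $1/\alpha=40H^2|Z|=\mathcal O(H^4)$.

Call an episode *quiet* if $u_1=\dots=u_{H-1}=0$. This has probability $(1-1/H)^{H-1}>\frac13$ under every policy. Call an episode *wasted* if it is quiet and $\mathbf a\ne w$.

The policy that plays $\mathsf{stop}$ at flagged steps and $w_h$ at the others has value $H-\frac12+\frac\lambda2\mathbb P(\text{quiet})$. Any policy has value at most $H-\frac12-\mathbb P^\pi_w(\text{costly})+\frac12\mathbb P^\pi_w(s_H=\sigma)$. An episode with $s_H=\sigma$ is either costly or quiet. In a quiet episode the actions are independent of the initial state, so $\mathbb P_w^\pi(s_H=\sigma,\text{ quiet})=\lambda\,\mathbb P_w^\pi(\mathbf a=w,\text{ quiet})$. It follows that
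$$V^\star-V^\pi\ge\tfrac12\mathbb P^\pi_w(\text{costly})+\tfrac\lambda2\mathbb P^\pi_w(\text{wasted}).\tag{3}$$

Fix a learner. Since $2^{H-1}\ge N$, some $w$ is played at most once in expectation under $\mathcal M_0$. Let $m=\lceil N^{2/3}\rceil$. Let $E$ be the event that at least $m$ episodes are costly or at least $N/4$ are wasted. Under $\mathcal M_0$, with probability tending to one uniformly over learners, at least $0.3N$ episodes are quiet and $w$ is played at most $0.05N$ times. So $\mathbb P_0(E)\ge\frac34$ for large $N$.

The event $E$ is determined by the transcript stopped after the $m$-th costly episode, or after episode $N$ if there is none. By (2) and the chain rule, the divergence between the two laws of this stopped transcript is at most $22\lambda^2(m+1)\le\frac18$. Pinsker's inequality gives $\mathbb P_w(E)\ge\frac12$. By (3), the expected regret in $\mathcal M_w$ is at least $\frac12\min\{m/2,\lambda N/8\}=N^{2/3}/400$. ∎

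## B Analysis of Algorithm 1

### B.1 Proof of Lemma 6

Let $I=\operatorname{supp}x$ and $J=\operatorname{supp}\hat{\mathbb T}_h(a)y$, so that $|I|,|J|\le k$. Abbreviate
$$z_o=\hat M_h(o,a)y,\qquad u_s=\mathbb O_{h+1}\mathbb T_h(a)e_s,\qquad l_s=L_h(a)e_s,\qquad \epsilon=\mathrm{err}_h(x,y,a).$$
The vectors $z_o$ are nonnegative and sum to $\hat{\mathbb T}_h(a)y$, so each is supported in $J$. Put
$$E_o=\hat{\mathbb O}_{h+1}z_o-\sum_{s\in I}\mathbb O_h(o\mid s)\,x_su_s,\qquad\text{so that}\qquad\sum_o\|E_o\|=\epsilon.$$

**Isolating one state.** Fix $s\in I$. On the subspace $\{\mathbb O_hv:\operatorname{supp}v\subseteq I\}$, the functional $\mathbb O_hv\mapsto v_s$ is well defined and has norm at most $1/\alpha$. By the Hahn–Banach theorem, there is $f_s\in\mathbb R^O$ with $\|f_s\|_\infty\le1/\alpha$ and
$$\sum_of_s(o)\,\mathbb O_h(o\mid s')=\mathbf 1\{s'=s\}\qquad\text{for all }s'\in I.$$
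Let $p_s=\sum_of_s(o)z_o$. This vector is supported in $J$, and
$$\|\hat{\mathbb O}_{h+1}p_s-x_su_s\|=\Big\|\sum_of_s(o)E_o\Big\|\le\epsilon/\alpha.\tag{4}$$

**Comparing with one column.** The vector $p_s/x_s$ is a candidate in (1). Hence $\|\hat{\mathbb O}_{h+1}(x_sl_s)-x_su_s\|\le\epsilon/\alpha$ as well. The difference $p_s-x_sl_s$ is $2k$-sparse, so Assumption 2 for $\hat\theta$ gives
$$\|p_s-x_sl_s\|\le2\epsilon/\alpha^2.\tag{5}$$

**Reassembling.** The vector $z_o-\sum_{s\in I}\mathbb O_h(o\mid s)p_s$ is supported in $J$. Its image under $\hat{\mathbb O}_{h+1}$ is
$$E_o-\sum_{s\in I}\mathbb O_h(o\mid s)\big(\hat{\mathbb O}_{h+1}p_s-x_su_s\big).$$
By Assumption 2 and (4),
$$\sum_o\Big\|z_o-\sum_{s\in I}\mathbb O_h(o\mid s)p_s\Big\|\le\frac1\alpha\Big(\epsilon+\frac{k\epsilon}\alpha\Big).$$
By (5), replacing each $p_s$ with $x_sl_s$ adds at most $2k\epsilon/\alpha^2$. Since $\sum_{s\in I}\mathbb O_h(o\mid s)x_sl_s=L_h(a)D_h(o)x$ and $\alpha\le1$, the lemma follows. ∎

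### B.2 Proof of Lemma 7

For $h\in[H-1]$, let
$$\Delta(\tau_h)=\hat b(\tau_h)-L_h(a_h)D_h(o_h)\,b(\tau_{h-1}).$$
Define the matrices
$$W_h(o,a,o',a')=\hat M_{h+1}(o',a')L_h(a)D_h(o)-L_{h+1}(a')D_{h+1}(o')M_h(o,a)\qquad(h\le H-2),$$
$$W_{H-1}(o,a)=\big(\hat{\mathbb O}_HL_{H-1}(a)-\mathbb O_H\mathbb T_{H-1}(a)\big)D_{H-1}(o).$$
Let $G_h(x)$ be the sum of $\|W_h(\cdot)x\|$ over all arguments of $W_h$, and let $c_0=\sum_{\tau_1}\|\Delta(\tau_1)\|$. The seminorms are
$$F_h(x)=G_h(x)+\mathbf 1\{h=1\}\,c_0\,|\mathbf 1^\top x|.$$

**Part 1.** The zero vector is a candidate in (1), so the minimum there is at most $1$. By Assumption 2, each column of $L_h(a)$ then has norm at most $2/\alpha$. This gives $G_h(x)\le4A^2\|x\|/\alpha$ for $h\le H-2$, as well as $G_{H-1}(x)\le A\|x\|$ and $c_0\le3A/\alpha$. So $F_h(x)\le7A^2\|x\|/\alpha\le\kappa\|x\|$.

**Part 2.** Expanding the definitions gives
$$\Delta(\tau_{h+1})=\hat M_{h+1}(o_{h+1},a_{h+1})\Delta(\tau_h)+W_h(o_h,a_h,o_{h+1},a_{h+1})\,b(\tau_{h-1}),\tag{6}$$
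$$\hat{\mathbb O}_H\hat b(\tau_{H-1})-\mathbb O_Hb(\tau_{H-1})=\hat{\mathbb O}_H\Delta(\tau_{H-1})+W_{H-1}(o_{H-1},a_{H-1})\,b(\tau_{H-2}).\tag{7}$$
Let $d_h=\sum_{\tau_h}\pi(\tau_h)\|\Delta(\tau_h)\|$, so that $d_1\le c_0$. For every $v$,
$$\sum_{o',a'}\pi(a'\mid\tau_h,o')\,\|\hat M_{h+1}(o',a')v\|\le\sum_{o'}\|\hat D_{h+1}(o')v\|=\|v\|.$$
Apply this to the first term of (6), and use $\pi(\tau_{h+1})\le\pi(\tau_{h-1})$ for the second. We obtain
$$d_{h+1}\le d_h+\sum_{\tau_{h-1}}\pi(\tau_{h-1})\,G_h(b(\tau_{h-1}))=d_h+\mathbb E_\theta^\pi\,G_h(\bar b(\tau_{h-1})).$$
In the same way, (7) gives $\|\mathbb P^\pi_{\hat\theta}-\mathbb P^\pi_\theta\|\le d_{H-1}+\mathbb E^\pi_\theta\,G_{H-1}(\bar b(\tau_{H-2}))$. Adding these inequalities proves part 2.

**Part 3.** Fix $\tau=\tau_{h-1}$ and write $\nu=\nu(\tau)$. Let $x=\bar b(\tau)$. Let $y$ be the belief of $\hat\theta$ after $\tau$, or zero if $\hat b(\tau)=0$. Put
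$$x_{oa}=M_h(o,a)x,\qquad y_{oa}=\hat M_h(o,a)y,\qquad \zeta_{oa}=y_{oa}-L_h(a)D_h(o)x.$$
Marginalizing the rest of the episode to its first two or three observations gives
$$\sum_a\mathrm{err}_h(x,y,a)\le A\nu,\qquad\sum_{o,a,a'}\mathrm{err}_{h+1}(x_{oa},y_{oa},a')\le A^2\nu,$$
where the second bound applies for $h\le H-2$.

Assumption 1 makes every $b(\cdot)$ $k$-sparse, because $0\le M_h(o,a)b\le\mathbb T_h(a)b$ entrywise for $b\ge0$. So Lemma 6 applies to $(x,y)$ and to every pair $(x_{oa},y_{oa})$. In particular,
$$\sum_{o,a}\|\zeta_{oa}\|\le4kA\nu/\alpha^2.\tag{8}$$

For $h\le H-2$,
$$W_h(o,a,o',a')x=\big[\hat M_{h+1}(o',a')y_{oa}-L_{h+1}(a')D_{h+1}(o')x_{oa}\big]-\hat M_{h+1}(o',a')\zeta_{oa}.$$
Sum the norms over $(o,a,o',a')$. The bracket contributes at most $4kA^2\nu/\alpha^2$ by Lemma 6. The last term contributes at most the same amount by (8).

For $h=H-1$,
$$W_{H-1}(o,a)x=\big[\hat{\mathbb O}_Hy_{oa}-\mathbb O_Hx_{oa}\big]-\hat{\mathbb O}_H\zeta_{oa},$$
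and the sum of the norms is at most $A\nu+4kA\nu/\alpha^2$.

In both cases $G_h(x)\le8kA^2\nu/\alpha^2$. When $h=1$, we also have $c_0=\sum_{o,a}\|\zeta_{oa}\|$, which is bounded by (8). Hence $F_h(x)\le\kappa\nu$. ∎

### B.3 Proof of Lemma 8

This is the standard likelihood argument, included for completeness. Fix $\hat\theta\in\Theta$. Let $P_i$ and $Q_i$ be the laws of the $i$-th episode $\omega_i$ under $\theta$ and $\hat\theta$, given the policy used in it. Put
$$\mathsf h_i=1-\sum_\omega\sqrt{P_i(\omega)Q_i(\omega)}=\tfrac12\big\|\sqrt{P_i}-\sqrt{Q_i}\big\|_2^2.$$
The processes
$$\prod_{i\le n}\frac{Q_i(\omega_i)}{P_i(\omega_i)}\qquad\text{and}\qquad\prod_{i\le n}e^{\mathsf h_i}\sqrt{\frac{Q_i(\omega_i)}{P_i(\omega_i)}}$$
are nonnegative supermartingales that start at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ both stay below $e^\beta$ for all $n$ and all $\hat\theta$. The first bound gives $\theta\in\Theta_t$. For $\hat\theta\in\Theta_t$, the second gives
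$$\sum_{i\text{ before round }t}\mathsf h_i\le\beta+\tfrac12\big(\mathcal L_t(\theta)-\mathcal L_t(\hat\theta)\big)\le\tfrac32\beta.$$

Now consider an episode with policy $\pi_u\circ_h\mathrm{unif}$, and drop the index $i$. Let $\tau=\tau_{h-1}$ have $P(\tau)>0$. By Cauchy–Schwarz, $\nu(\tau)\le2\|\sqrt{P(\cdot\mid\tau)}-\sqrt{Q(\cdot\mid\tau)}\|_2$. By the triangle inequality,
$$\sqrt{P(\tau)}\,\big\|\sqrt{P(\cdot\mid\tau)}-\sqrt{Q(\cdot\mid\tau)}\big\|_2\le\big\|\sqrt{P(\tau,\cdot)}-\sqrt{Q(\tau,\cdot)}\big\|_2+\big|\sqrt{P(\tau)}-\sqrt{Q(\tau)}\big|.$$
The second term on the right is at most the first. Squaring and summing over $\tau$ yields $\mathbb E_\theta^{\pi_u}[\nu(\tau_{h-1})^2]\le16\|\sqrt P-\sqrt Q\|_2^2=32\,\mathsf h$. Summing over episodes completes the proof. ∎

### B.4 Proof of Theorem 2

**A finite class.** First suppose that $\theta\in\Theta$ and that every member of $\Theta$ satisfies both assumptions. Take $\beta=\max\{HS,\log(4|\Theta|/\delta)\}$ and work on the event of Lemma 8.

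Let $F_{t,h}$ be the seminorms of Lemma 7 for $\hat\theta=\theta_t$, and write $x_h=\bar b(\tau_{h-1})$. By optimism and part 2 of Lemma 7,
$$V^\star-V^{\pi_t}(\theta)\le V^{\pi_t}(\theta_t)-V^{\pi_t}(\theta)\le\frac H2\sum_h\mathbb E_\theta^{\pi_t}F_{t,h}(x_h).\tag{9}$$
Define
$$\Phi_{t,h}=\mathbb E_\theta^{\pi_t}[x_hx_h^\top],\qquad\Sigma_{t,h}=\mathrm{Id}+\sum_{u<t}\Phi_{u,h},\qquad Y_{t,h}^2=S\kappa^2+\sum_{u<t}\mathbb E_\theta^{\pi_u}\big[F_{t,h}(x_h)^2\big].$$
Part 3 of Lemma 7 and Lemma 8 give $\sum_hY_{t,h}^2\le\kappa^2(HS+48\beta)\le49\kappa^2\beta$.

The seminorm $F_{t,h}(x)$ is the maximum of $v^\top x$ over vectors $v$ such that $|v^\top z|\le F_{t,h}(z)$ for all $z$. By part 1 of Lemma 7, each such $v$ has $\|v\|_\infty\le\kappa$. Hence $v^\top\Sigma_{t,h}v\le Y_{t,h}^2$. By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E_\theta^{\pi_t}F_{t,h}(x_h)\le Y_{t,h}\sqrt{q_{t,h}},\qquad\text{where }q_{t,h}=\operatorname{tr}(\Sigma_{t,h}^{-1}\Phi_{t,h})\le1.$$
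Since $\det\Sigma_{t+1,h}\ge(1+q_{t,h})\det\Sigma_{t,h}$ and $q\le2\log(1+q)$ on $[0,1]$,
$$\sum_{t\le T}q_{t,h}\le2\log\det\Sigma_{T+1,h}\le2S\log(1+T).$$
Sum (9) over $t$ and apply Cauchy–Schwarz over the pairs $(t,h)$. This gives
$$\frac1T\sum_{t\le T}\big(V^\star-V^{\pi_t}(\theta)\big)\le5H\kappa\sqrt{\frac{HS\beta\log(1+T)}T}.$$
So the output is $\varepsilon/2$-optimal, with probability at least $1-\delta/2$, as soon as
$$T/\log(1+T)\ge100H^3S\kappa^2\beta/\varepsilon^2.\tag{10}$$

**Discretization.** If a state $s$ lies in the support of some $b(\tau_{h-1})$, then $\mathbb T_h(a)e_s$ is $k$-sparse by Assumption 1. The other transition columns are never used and may be replaced by point masses. We may therefore restrict attention to models whose transition columns are all $k$-sparse.

Let $\eta=\min\{\delta/(2H^2T),\ \varepsilon/(4H^2)\}$. Partition these models according to three pieces of data:

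- the supports of $\mu_1$ and of the transition columns;
- their nonzero entries, rounded down to multiples of $\eta/k$;
- the emission entries, rounded down to multiples of $\eta/O$.

From each cell that contains a model satisfying both assumptions, choose one such model. The resulting class $\Theta$ has
$$\log|\Theta|=\mathcal O\big(HS(kA+O)\log(SO/\eta)\big).$$

The true model $\theta$ has a representative $\theta^\circ\in\Theta$ whose initial distribution and columns are each within $\eta$ of its own. An episode involves $2H$ draws from these distributions. So under any policy, the episode laws of $\theta$ and $\theta^\circ$ are within $H\eta$ in total variation.

Consequently, the complete runs of the algorithm on $\theta$ and on $\theta^\circ$ can be coupled to agree with probability at least $1-H^2T\eta\ge1-\delta/2$. Also, the two values of any policy differ by at most $H^2\eta\le\varepsilon/4$. Applying the finite-class result to $\theta^\circ$ shows that the output is $\varepsilon$-optimal for $\theta$ with probability at least $1-\delta$.

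Finally, $\beta=\tilde{\mathcal O}(HS(kA+O))$ depends on $T$ only logarithmically. So (10) holds for some
$$T=\tilde{\mathcal O}\big(H^4S^2A^4k^2(kA+O)/(\alpha^4\varepsilon^2)\big).$$
Each round uses $H-1$ episodes, which proves the theorem. ∎

## C Learning POMDPs with Sparse Beliefs

### C.1 Proof of Corollary 4

Let $s\in\operatorname{supp}b(\tau_{h-1})$, and choose $o$ with $\mathbb O_h(o\mid s)>0$. The support of $\mathbb T_h(a)e_s$ is contained in that of $b(\tau_{h-1},o,a)$, so it has at most $k$ elements. There are at most $k$ such states $s$. The width is therefore at most $\min\{k^2,S\}$, and Theorem 2 applies. ∎

### C.2 Proof of Theorem 5

**Tokens.** Let $C=m^H$ and $\gamma=1/H$, and fix a prime $q\in[2m^H,4m^H]$. Take a complete $m$-ary tree of depth $H$, and identify its non-root nodes with distinct elements of $\mathbb F_q$.

The action set is $\mathbb F_q^H$, so $A=q^H$. Concatenating a sequence $x$ of at most $H-1$ actions gives the coefficients of a polynomial $f_x$ of degree less than $H^2$, listed in increasing order of degree.

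A *token* at step $h$ consists of a node $p$ at depth $H-h+1$ and one field value for each non-root node on the path from the root to $p$. For an action sequence $x$ of length $h-1$, the *token of $x$ at $p$* carries the values of $f_x$ at these nodes.

An action $a$ at step $h<H$ moves a token from $p$ to the parent of $p$. It discards the value at $p$ and adds to each remaining value the contribution of the $h$-th block of coefficients. Thus the token of $x$ at $p$ becomes the token of $(x,a)$ at the parent of $p$.

Fix an action sequence $w$. At step $h$, call the tokens of $w_{<h}$ *heavy* and all others *light*. If $x\ne w_{<h}$, then fewer than $H^2$ tokens of $x$ are heavy, because $f_x$ and $f_{w_{<h}}$ agree at fewer than $H^2$ points.

**The model $\mathcal M_w$.**

1. **States.** Each light token $y$ is one state. Each heavy token is split into $C$ copies $(y,i)$, and moving to it means moving to a uniform copy. There is also a state $\sigma$, and a state $\sigma_p$ for each node $p$ at depth $H-h$. Let $\chi_h$ be the distribution with mass $1-\gamma$ on $\sigma$ and mass $\gamma$ spread evenly over the states $\sigma_p$.
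2. **Observations.** A light token $y$ emits $\bot$ with probability $1-\gamma$, and otherwise emits $(y,i)$ for a uniform $i\in[C]$. A copy $(y,i)$ emits $\bot$ with probability $1-\gamma$, and otherwise emits $(y,i)$. The state $\sigma_p$ emits a uniform pair $(y,i)$, where $y$ is one of the $m$ heavy tokens at the children of $p$ and $i\in[C]$. The state $\sigma$ emits $\bot$ if $h<H$ and a special symbol $\star$ if $h=H$.
3. **Transitions.** The initial distribution is $\chi_1$. Tokens and their copies move as described above. Under action $a$, the state $\sigma_p$ moves to the token of $(w_{<h},a)$ at $p$. The state $\sigma$ moves to a draw from $\chi_{h+1}$ if $a=w_h$. Otherwise it moves to the token of $(w_{<h},a)$ at a uniform node of depth $H-h$.
4. **Reward.** The reward is $1$ for observing $\star$ and $0$ otherwise.

There are at most $q^{H+1}/2$ tokens at each step. Hence there are at most $q^{H+2}/4$ states and $q^{H+2}/4+2$ observations. After padding, $S,O\le q^{H+2}\le A^2$.

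**Beliefs.** By induction on $h$, every possible history $\tau_{h-1}$, with action sequence $x$, falls into one of three cases.

- *Only $\bot$ has been seen, and $x=w_{<h}$.* The belief is $\chi_h$. The induction step holds because under $\chi_h$ the observation $\bot$ identifies the state as $\sigma$.
- *Only $\bot$ has been seen, and $x\ne w_{<h}$.* The belief is uniform over the tokens of $x$, and uniform over the copies of each heavy one. The induction step holds because all tokens emit $\bot$ with the same probability and all internal nodes have $m$ children.
- *Some pair $(y,i)$ has been seen.* Every state that can emit $(y,i)$ moves to the same token. From then on, the belief is concentrated on one token, and is uniform over its copies if it is heavy. This token is determined by $y$ and the later actions.

The support sizes in these cases are at most $1+m^{H-1}$, $m^H+H^2C$ and $C$. All three are at most $k$.

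**Hardness.** In the first two cases, the next observation is $\bot$ with probability $1-\gamma$. Otherwise it is a uniform token of $x$ together with a uniform index. In the third case the same holds with the known token in place of a uniform one.

These rules do not involve $w$, and they define the reference process. The only exception is that $\star$ replaces $\bot$ in the first case at step $H$, which requires $\mathbf a=w$. Playing $w$ has value $(1-1/H)^H\ge\frac14$. So Lemma 9 gives the stated lower bound.

**Observability.** Let $v$ be $d$-sparse, where $d=mC/2$. For a node $p$ at depth $H-h$, let $B_p$ be the norm of $\mathbb O_hv$ restricted to the $mC$ observations that $\sigma_p$ can emit. The entry at such an observation $(y,i)$ is
$$\gamma v_{(y,i)}+\frac{v_{\sigma_p}}{mC}.$$
At least half of the coefficients $v_{(y,i)}$ vanish, so $|v_{\sigma_p}|\le2B_p$. It follows that $\gamma\sum_{y,i}|v_{(y,i)}|\le B_p+|v_{\sigma_p}|\le3B_p$, where the sum is over this block.

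For a light token $y$, the restriction of $\mathbb O_hv$ to the observations $(y,\cdot)$ has norm $\gamma|v_y|$. All these blocks of observations are disjoint, so
$$\sum_{s\ne\sigma}|v_s|\le5H\|\mathbb O_hv\|.$$
Finally, $|v_\sigma|\le|\mathbf 1^\top v|+\sum_{s\ne\sigma}|v_s|$ and $|\mathbf 1^\top v|\le\|\mathbb O_hv\|$. Therefore $\|v\|\le(10H+1)\|\mathbb O_hv\|$, and $\mathcal M_w$ is $(d,\frac1{11H})$-observable. ∎
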